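\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\info}{\mathrm{info}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ID}{\mathrm{ID}}
\newcommand{\IID}{\mathrm{IID}}
\begin{document}
\title{How Far Identical Distributions Can Be from the Hardest on a Balanced Threshold Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suzuki (2017) proved that on a balanced AND-OR tree, the expected cost of the best algorithm is maximized among independent distributions (IDs) by an independent and identical distribution (IID), even if non-depth-first algorithms are allowed. The depth-first version is due to Suzuki and Niida and to Peng et al. We ask what remains of these theorems on balanced trees of threshold gates.
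(1) The depth-first version remains true. Among IDs with a given root probability $r$, where $0<r<1$, the IID is the unique maximizer.
(2) The non-depth-first version is false. For every fixed height $h\ge 2$, the largest ratio of the cost against the hardest ID to the cost against the hardest IID, over trees with at most $n$ leaves, is $\Theta((\log n)^{h-2})$.
(3) If the height is unbounded, the ratio can be $\Omega(n^{c})$ for some small constant $c>0$. This happens already with binary AND, binary OR and ternary majority gates.

\vspace{\baselineskip}

MSC[2020] 68T20; 68W40; 68Q17
\end{abstract}

\section{Introduction}

We study the evaluation of a Boolean tree whose leaves carry hidden random values. An algorithm probes leaves one at a time until the answers force the value of the root. It knows the distribution, it never errs, and its cost is the expected number of probes. The distribution is an \emph{independent distribution} (ID) if the leaves are independent. It is an \emph{independent and identical distribution} (IID) if they also share one probability.

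\begin{defi}
A \emph{$j$-out-of-$k$ gate}, where $1\le j\le k$ and $k\ge2$, has $k$ children and takes value 1 exactly when at least $j$ of them do. A \emph{threshold tree} is a tree of such gates. It is \emph{balanced} if all leaves have the same depth and all gates at any one depth have the same $j$ and $k$.
\end{defi}

The cases $j=k$ and $j=1$ are AND and OR. Hence the balanced AND-OR trees of Tarsi \cite{Ta83} are balanced threshold trees. In both classes, any leaf is carried to any other by a symmetry of the tree.

\begin{defi}
An algorithm is \emph{depth-first} if, having probed a leaf below a node, it stays below that node until the value of the node is forced.
\end{defi}

In 1983, Tarsi \cite{Ta83} proved that against an IID on a balanced AND-OR tree, some optimal algorithm is depth-first. In 2007, Liu and Tanaka \cite{LT07} stated that the hardest ID on a uniform binary AND-OR tree is an IID. For depth-first algorithms, this was proved by Suzuki and Niida \cite{SN15} and extended to balanced multi-branching trees by Peng et al. \cite{PPNTY17}. Suzuki \cite{Su17} then removed the restriction to depth-first algorithms by combining these results with Tarsi's theorem. Later work includes IDs on trees of height 2 \cite{SSU18}, and a polynomial separation of IDs from correlated distributions \cite{Sa24}.

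Threshold trees have been studied mostly against correlated distributions. Lower bounds in that setting were given by Heiman, Newman and Wigderson \cite{HNW93}, Leonardos \cite{Le22} and Ben Daniel \cite{BD26}. It is also known that non-depth-first moves help on the recursive majority tree \cite{SW86,MNS16}. These works do not compare IDs with IIDs. The closest result we know is that of O'Donnell, Saks, Schramm and Servedio \cite{OSSS05}. It implies that on a balanced threshold tree with $n$ leaves, the hardest ID costs at most $n^{1/3}$ times as much as the hardest IID.

One might expect Suzuki's theorem to be a consequence of symmetry, and so to hold for threshold gates as well. We show that it does not, and for each fixed height we find the exact order of the worst failure. By contrast, the depth-first theorem from which it was derived does extend.

The reason for the failure is the following. Suppose that, under an IID, a $j$-out-of-$k$ gate rarely has value 1. When it does, it has $j$ children of value 1. A sample of about $k/j$ children therefore indicates whether the gate deserves further attention, and a non-depth-first algorithm can set it aside if not. An ID can take this option away. It fixes $j-1$ children to 1, and the gate becomes an OR, which may hide a single 1.

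Section 2 fixes notation and states the earlier theorems.

Section 3 contains the counterexamples: one family for each height $h\ge3$, and one family with a polynomial gap.

Section 4 extends the theorem of Suzuki--Niida and Peng et al. to all balanced threshold trees (Theorem~\ref{theo:depth}).

Section 5 proves a lower bound for arbitrary algorithms against an IID. It shows that the examples of fixed height are best possible up to a constant factor (Theorem~\ref{theo:main}, the main theorem).

\section{Preliminaries}

\subsection{Notation}

The \emph{probability of a node} means its probability of having value 1. (In \cite{Su17}, value 0 is used.) To \emph{complement} a tree is to exchange 0 and 1 everywhere. This turns a $j$-out-of-$k$ gate into a $(k-j+1)$-out-of-$k$ gate and changes no cost. We write $S\circ W$ for the tree $S$ with a copy of $W$ in place of each leaf, and $W^t$ for $W\circ\dots\circ W$ with $t$ factors.

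As in \cite{Su17}, algorithms are deterministic and do not probe below a node whose value is already forced. To prove upper bounds against an ID, we may nevertheless use random choices, repeated probes and probes below forced nodes. Indeed, we can answer a repeated probe from memory, answer a probe below a forced node by a private coin with the probability of that leaf, and finally fix all coins in the best way. This does not increase the cost.

Let $\opt(d)$ be the minimum of $\cost(A,d)$ over all algorithms $A$, and let $\dep(d)$ be the minimum over depth-first algorithms. Both are continuous in the leaf probabilities, being minima of finitely many polynomials. For a tree $T$ we consider four equilibrium values:
\begin{align*}
E_{\ID}(T)&=\max_{d:\,\ID}\opt(d), & E_{\IID}(T)&=\max_{d:\,\IID}\opt(d),\\
D_{\ID}(T)&=\max_{d:\,\ID}\dep(d), & D_{\IID}(T)&=\max_{d:\,\IID}\dep(d).
\end{align*}
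Clearly $E_{\IID}\le E_{\ID}\le D_{\ID}$.

Under an IID, the probability of the root increases continuously and strictly from 0 to 1 with the probability of a leaf. We write $d_r$ for the IID whose root probability is $r$.

\subsection{Previous results}

\begin{theo}[Suzuki--Niida \cite{SN15}; Peng et al. \cite{PPNTY17}] \label{theo:sn}
Let $T$ be a balanced AND-OR tree and let $0<r<1$. Among IDs with root probability $r$, the only maximizer of $\dep$ is $d_r$.
\end{theo}

\begin{theo}[Suzuki \cite{Su17}] \label{theo:su}
Let $T$ be a balanced AND-OR tree and let $0<r<1$. Among IDs with root probability $r$, the only maximizer of $\opt$ is $d_r$, and $\opt(d_r)=\dep(d_r)$.
\end{theo}

By continuity, all four equilibrium values coincide on a balanced AND-OR tree.

A balanced threshold tree computes a monotone transitive function. Hence Theorem 2.1 of \cite{OSSS05} gives the following, which we use only for comparison.

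\begin{theo}[O'Donnell--Saks--Schramm--Servedio \cite{OSSS05}] \label{theo:osss}
On a balanced threshold tree with $n$ leaves, $\opt(d_{1/2})\ge n^{2/3}$. In particular, $E_{\ID}\le n^{1/3}E_{\IID}$.
\end{theo}

\section{Specific examples}

All our examples come from one construction. Let $W$ be a balanced threshold tree with $N$ leaves. Let $J$ be the product of the numbers $j$ along a path from the root to a leaf, and let $Z$ be the product of the numbers $k-j+1$. Induction on the height gives two facts.

\begin{itemize}
\item[(a)] Whenever the root of $W$ has value 1, some $J$ leaves of value 1 force it.
\item[(b)] We can fix some leaves of $W$ to 1 so that $W$ becomes the OR of the remaining $Z$ leaves. (Fix all leaves below $j-1$ children of the root, and recurse in the other children.)
\end{itemize}

Let $g(x)$ be the probability of the root of $W$ under the IID with leaf probability $x$. Put
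\[
\xi=\frac{J}{100N},\qquad \theta=g(\xi).
\]

\begin{prop} \label{prop:general}
Assume $J\ge400$ and $\theta\ge\xi$. For integers $M\ge2$ and $t\ge1$, let $T=\mathrm{AND}_M\circ\mathrm{OR}_M\circ W^t$, which has $n=M^2N^t$ leaves.

(1) For each $r$ with $0<r<1$, there is an ID $d$ with root probability $r$ such that
\[
\opt(d)\ge\frac{r\,M^2Z^t}{\ln(M/(1-r))}.
\]

(2) We have
\[
E_{\IID}(T)\le\frac{8M^2}{\ln M}\Bigl(\frac{11N}{J}\Bigr)^t+\frac{n}{M^{1/8}}+\frac{n}{M\theta}.
\]
\end{prop}

\begin{proof}
(1) By (b), we can give probability 1 to some leaves so that each child of the root becomes an OR of $MZ^t$ free leaves. Give every free leaf probability $q$, chosen so that the root has probability $r$. A union bound gives $1-r\le M\exp(-qMZ^t)$. Hence
\[
q\le \frac{\ln(M/(1-r))}{MZ^t}.
\]

When the root has value 1, an algorithm must find a free leaf of value 1 below each of the $M$ children of the root. Whether a leaf is probed is independent of its value. So the expected number of free leaves found to be 1 is $q$ times the expected number of free leaves probed. Therefore the cost is at least $rM/q$.

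(2) We define a randomized procedure $P_i$ on a copy of $W^i$ with root $u$. It either \emph{succeeds}, having found leaves that force $u=1$, or gives up.

The procedure $P_0$ probes its leaf and succeeds if the value is 1.

For $P_{i+1}$, let $u_1,\dots,u_N$ be the inputs of the top copy of $W$. A \emph{trial} picks one of them uniformly at random and runs $P_i$ on it with fresh coins. Put
\[
s=\lceil 4N/J\rceil\le 5N/J,\qquad L=\lceil 2N\ln(4J)\rceil .
\]
The procedure has an allowance of $s$ trials at the start, and earns $s$ more for each successful trial. It stops when the allowance is used up or when it has made $L$ trials. It succeeds if the inputs on which some trial succeeded force $u=1$.

\vspace{\baselineskip}

\textbf{Claim 1}~ On every assignment with $u=1$, the procedure $P_i$ succeeds with probability at least $1/2$.

Proof of Claim 1: This is clear for $P_0$. Assume it for $P_i$, and consider $P_{i+1}$ on a fixed assignment with $u=1$. By (a), choose $J$ inputs of value 1 that force $u$. Imagine an infinite sequence of trials. They are independent, and each succeeds with the same probability $q\ge J/(2N)$. Thus $sq\ge2$.

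The allowance is eventually used up exactly when a branching process with one ancestor and offspring law $\mathrm{Bin}(s,q)$ dies out. The offspring generating function at $1/4$ is
\[
(1-3q/4)^s\le e^{-3/2}<1/4,
\]
so this has probability at most $1/4$.

For each of the $J$ chosen inputs, the probability that none of the first $L$ trials succeeds on it is at most $(1-1/(2N))^L\le1/(4J)$. Thus $P_{i+1}$ fails with probability at most $1/4+1/4$.
\hfill Q.E.D.(Claim 1)

\vspace{\baselineskip}

Now fix an IID. Let $x_i$ be the probability of the root of $W^i$, and let $a_i$ be the expected number of probes made by $P_i$, counting repetitions.

\vspace{\baselineskip}

\textbf{Claim 2}~ If $x_t\le\theta$, then $a_t\le(11N/J)^t$.

Proof of Claim 2: The function $g$ is strictly increasing and $\xi\le\theta=g(\xi)$. By downward induction, $x_i\le\xi$ for all $i<t$.

Consider $P_{i+1}$, where $i<t$, and condition on the assignment. Let $S$ be the number of inputs of value 1, and let $c_l$ be the conditional expected cost of $P_i$ on $u_l$. By Wald's identity, the conditional cost of $P_{i+1}$ is $\nu\cdot\frac1N\sum_l c_l$, where $\nu\le L$ is the conditional expected number of trials.

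If $S\le J/10$, a trial succeeds with probability $q\le J/(10N)\le1/(2s)$. The rule for the allowance gives $\nu\le s(1+q\nu)$, so $\nu\le2s\le10N/J$.

If $S>J/10$, then for each $l$, at least $J/20$ inputs other than $u_l$ have value 1. This last event is independent of $c_l$. Since $Nx_i\le J/100$, the Chernoff bound shows that its probability is at most $(e/5)^{J/20}\le e^{-0.03J}$. Therefore
\[
a_{i+1}\le\Bigl(\frac{10N}{J}+Le^{-0.03J}\Bigr)a_i\le\frac{11N}{J}\,a_i .
\]
The last step uses $L\le3N\ln(4J)$, and $3J\ln(4J)\le e^{0.03J}$ for $J\ge400$. Since $a_0=1$, the claim follows.
\hfill Q.E.D.(Claim 2)

\vspace{\baselineskip}

Put $x=x_t$. We choose an algorithm for $T$ according to three cases. By the OR nodes we mean the $M$ children of the root.

\emph{Case 1: $x>\theta$.} At each OR node, read its subtrees completely, one after another, until one has value 1. The cost is at most $MN^t/x\le n/(M\theta)$.

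\emph{Case 2: $x\le(\ln M)/(4M)$.} Each OR node has value 0 with probability $(1-x)^M\ge e^{-2Mx}\ge M^{-1/2}$. Read the subtrees of the OR nodes completely, one OR node after another, until one has value 0. The cost is at most $M^{1/2}\cdot n/M\le n/M^{1/8}$.

\emph{Case 3: $(\ln M)/(4M)<x\le\theta$.} At each OR node, run $P_t$ on its children in turn until one run succeeds. If none does, read all leaves below the node. The runs on different children are independent, and by Claim 1 each succeeds with probability at least $x/2$. So one OR node costs at most
\begin{equation} \label{eq:oneor}
\frac{2a_t}{x}+\Bigl(1-\frac x2\Bigr)^M MN^t\le\frac{8M}{\ln M}\Bigl(\frac{11N}{J}\Bigr)^t+M^{7/8}N^t .
\end{equation}
Multiplying by $M$ completes the proof.
\end{proof}

Our first example is a uniform $k$-ary tree.

\begin{prop} \label{prop:fixed}
Fix $h\ge3$ and $0<r<1$. Let $k=j\cdot400^j$. Let $T$ be the uniform $k$-ary tree of height $h$ with AND at the root, OR at depth 1, and $j$-out-of-$k$ gates at all other internal nodes. Put $n=k^h$. As $j\to\infty$, some ID $d$ with root probability $r$ satisfies
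\[
\opt(d)=\Omega\Bigl(\frac{n}{\log n}\Bigr),\qquad\text{whereas}\qquad
E_{\IID}(T)=O\Bigl(\frac{n}{(\log n)^{h-1}}\Bigr).
\]
\end{prop}

\begin{proof}
Let $W$ be a single $j$-out-of-$k$ gate with $j\ge400$. Then $N=k$, $J=j$, $Z\ge k/2$ and $\xi=1/(100\cdot400^j)$.

Split the leaves of $W$ into $j$ groups of size $400^j$. At leaf probability $\xi$, each group contains a 1 with probability at least $1-e^{-1/100}\ge1/200$. Hence $\theta\ge200^{-j}\ge\xi$.

Apply Proposition~\ref{prop:general} with $M=k$ and $t=h-2$. Both $M^{-1/8}$ and $1/(M\theta)$ are at most $2^{-j}$, and both $j$ and $\ln k$ are $\Theta(\log n)$. The two bounds follow.
\end{proof}

If $r$ may depend on the tree, Theorem~\ref{theo:su} fails already at height 2. Take $\mathrm{OR}_k\circ W$ with the same $W$, and let $r=1-1/k$. Under $d_r$, a child of the root has probability between $(\ln k)/(2k)$ and $(\ln k)/k$. This is at most $\theta$ for large $j$, so \eqref{eq:oneor} gives $\opt(d_r)=O(k^2/(j\ln k))$. On the other hand, fix leaves as in (b) and give the free ones a common probability $q$ such that the root has probability $r$. Then $q\le(\ln k)/(kZ)$, and the cost is at least $r/q=\Omega(k^2/\ln k)$.

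The smallest threshold gate other than AND and OR is the ternary majority gate $\mathrm{MAJ}_3$, which is 2-out-of-3. It is enough to produce a polynomial gap.

\begin{prop} \label{prop:poly}
There are a constant $c>0$ and arbitrarily large balanced trees $T$ of binary AND, binary OR and $\mathrm{MAJ}_3$ gates such that $E_{\ID}(T)=\Omega(n^c)\cdot E_{\IID}(T)$, where $n$ is the number of leaves.
\end{prop}

\begin{proof}
Let $W=(\mathrm{MAJ}_3)^{11}\circ\mathrm{OR}_m$, where $m$ is a power of 2. Then $N=3^{11}m$, $J=2^{11}$ and $Z=2^{11}m$. Hence
\[
\frac{JZ}{11N}=\frac{(4/3)^{11}}{11}>2,\qquad \frac NZ=\Bigl(\frac32\Bigr)^{11}<2^7 .
\]

The number $\gamma=m\xi=(2/3)^{11}/100$ does not depend on $m$. At leaf probability $\xi$, each $\mathrm{OR}_m$ gate has value 1 with probability at least $\gamma/2$, and a suitable set of $J$ such gates forces the root of $W$. Thus $\theta\ge(\gamma/2)^J$. Fix $m$ so large that this is at least $\xi=\gamma/m$.

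Apply Proposition~\ref{prop:general} with $M=2^{80t}$ and $r=1/2$. As $t\to\infty$,
\[
\frac{E_{\IID}(T)}{E_{\ID}(T)}\le 32\cdot2^{-t}+2\ln(2M)\,2^{7t}\Bigl(2^{-10t}+\frac{2^{-80t}}{\theta}\Bigr)=O(2^{-t}),
\]
while $n=(2^{160}N)^t$.

Finally, replace each wide AND or OR gate by a complete binary tree of gates of the same kind. The tree remains balanced. It computes the same function, so $E_{\ID}$ and $E_{\IID}$ do not change.
\end{proof}

\section{Depth-first algorithms}

The algorithm in Case 3 above abandons nodes before their values are known. We now show that such moves are the only source of the gap.

We first need a comparison between a sum of independent bits and a binomial variable, in the spirit of Hoeffding \cite{Ho56}. Fix $j$. For $m\ge j$, put $g_m(x)=\Pr[\mathrm{Bin}(m,x)\ge j]$.

\begin{lemm} \label{lemm:prefix}
Let $z_1,\dots,z_k$ be independent bits with probabilities $p_1\ge\dots\ge p_k$, and put $S_m=z_1+\dots+z_m$. Suppose that $\Pr[S_k\ge j]=g_k(x)$, where $1\le j\le k$ and $0<x<1$. Then
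\[
\Pr[S_m\ge j]\ge g_m(x)\qquad(j\le m\le k).
\]
If $j<k$ and equality holds for $m=k-1$, then $p_1=\dots=p_k=x$.
\end{lemm}

\begin{proof}
Define $y_m$ by $g_m(y_m)=\Pr[S_m\ge j]$. It suffices to show, for $j\le m<k$, that $y_{m+1}\le y_m$, and that $y_{m+1}=y_m\in(0,1)$ implies $p_1=\dots=p_{m+1}=y_m$.

The case $y_m=1$ is trivial. If $y_m=0$, then $p_m=p_{m+1}=0$, so $y_{m+1}=0$. Now let $y=y_m\in(0,1)$. Write $S=S_m$, and let $B$ have law $\mathrm{Bin}(m,y)$.

\vspace{\baselineskip}

\textbf{Claim}~ $\mathrm{Cov}(S,1_{S\ge j})\le\mathrm{Cov}(B,1_{B\ge j})$, with equality only if $p_1=\dots=p_m=y$.

Proof of Claim: The generating polynomial of $S$ has only real zeros, and the support of $S$ is an interval. By Newton's inequalities \cite[Theorem 51]{HLP52}, the sequence $w_i=\Pr[S=i]/\Pr[B=i]$ is log-concave with no internal zeros. Hence $\{i:w_i\ge1\}$ is an interval.

The variables $S$ and $B$ give equal mass to $\{i<j\}$, and also to $\{i\ge j\}$. So this interval meets both sets, and it contains $j-1$ and $j$. On $\{i\ge j\}$, therefore, $w_i\ge1$ on an initial segment and $w_i<1$ after it. On $\{i<j\}$ the pattern is reversed. It follows that
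\[
\Ex[S\mid S\ge j]\le\Ex[B\mid B\ge j],\qquad \Ex[S\mid S<j]\ge\Ex[B\mid B<j],
\]
and both are equalities only if all $w_i$ equal 1.

Each covariance is $g_m(y)(1-g_m(y))$ times the difference of the two conditional means. This gives the inequality. In case of equality, $S$ and $B$ have the same generating polynomial, so $p_1=\dots=p_m=y$.
\hfill Q.E.D.(Claim)

\vspace{\baselineskip}

For $i\le m$, put $I_i=\Pr[S-z_i=j-1]$. Then
\[
\mathrm{Cov}(S,1_{S\ge j})=\sum_{i\le m}p_i(1-p_i)I_i,\qquad
\sum_{i\le m}(1-p_i)I_i=(m-j+1)\Pr[S=j-1].
\]
The same identities give $\mathrm{Cov}(B,1_{B\ge j})=y(m-j+1)\Pr[B=j-1]$. Since $p_{m+1}\le p_i$, the Claim yields
\[
p_{m+1}\Pr[S=j-1]\le y\Pr[B=j-1].
\]
Adding $\Pr[S\ge j]=g_m(y)$ to both sides, we get $\Pr[S_{m+1}\ge j]\le g_{m+1}(y)$. This says that $y_{m+1}\le y$. Equality requires $p_1=\dots=p_m=y$ by the Claim, and then also $p_{m+1}=y$.
\end{proof}

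\begin{theo} \label{theo:depth}
Let $T$ be a balanced threshold tree, and put $F(r)=\dep(d_r)$.

(1) $F$ is concave on $[0,1]$.

(2) Every ID $d$ with root probability $r$ satisfies $\dep(d)\le F(r)$. If $0<r<1$, equality holds only for $d=d_r$.

In particular, $D_{\ID}(T)=D_{\IID}(T)$.
\end{theo}

\begin{proof}
We use induction on the height. For a single leaf, $F=1$ and the assertions are trivial. Otherwise, let the root be a $j$-out-of-$k$ gate, put $j'=k-j+1$, and let $F^*$ be the function $F$ of a subtree below the root.

Under an IID in which the children of the root have probability $x$, the order of evaluating the children is immaterial. Let $c(x)$ be the expected number of children evaluated. Then
\begin{equation} \label{eq:rec}
F(r)=c(x)F^*(x),\qquad r=g_k(x).
\end{equation}

The expected numbers of children found to be 0 and 1 are $\varphi_0(x)=(1-x)c(x)$ and $\varphi_1(x)=xc(x)$. For $0\le z<j'$, more than $z$ zeros are found exactly when the first $j+z$ children contain fewer than $j$ ones. Hence
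\begin{equation} \label{eq:phi}
\varphi_0(x)=\sum_{m=j}^k\bigl(1-g_m(x)\bigr).
\end{equation}

(1) The ratio $g_m'(x)/g_k'(x)$ is a positive constant times $(1-x)^{m-k}$, so it is nondecreasing in $x$. Thus $g_m$ is a convex function of $r=g_k(x)$, and $\varphi_0$ is a concave function of $r$. By complementing, so is $\varphi_1$.

The function $F^*$ is continuous, concave and positive. It is therefore the infimum of the affine functions $\alpha p+\beta(1-p)$ that lie above it, and all of these have $\alpha,\beta>0$. By \eqref{eq:rec}, $F$ is the infimum of the corresponding functions $\alpha\varphi_1+\beta\varphi_0$. Hence $F$ is concave.

(2) By continuity, we may assume $0<r<1$. Let $g_k(x)=r$. Number the children so that their probabilities under $d$ satisfy $p_1\ge\dots\ge p_k$.

We use the testing rule for threshold gates of Ben-Dov \cite{Be81} and Salloum and Breuer \cite{SB84}. Suppose that $a<j$ ones and $b<j'$ zeros have been found. Take the $(j-a)$-th unevaluated child from the left, and evaluate it by its best depth-first algorithm. This child is also the $(j'-b)$-th unevaluated child from the right, so the rule is invariant under complementing. Let $V_0$ and $V_1$ be the final numbers of zeros and ones found.

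The child chosen by the rule has index at most $j+b$. Consequently, if the first $j+z$ children contain at least $j$ ones, the rule never finds more than $z$ zeros. By Lemma~\ref{lemm:prefix} and \eqref{eq:phi},
\[
\Ex V_0\le\sum_{m=j}^k\Pr[S_m<j]\le\varphi_0(x).
\]
By complementing, $\Ex V_1\le\varphi_1(x)$.

Let $\alpha p+\beta(1-p)$ be a supporting line of $F^*$ at $x$. By the induction hypothesis, evaluating child $i$ costs at most $F^*(p_i)\le\alpha p_i+\beta(1-p_i)$. Whether child $i$ is evaluated is independent of the leaves below it. Hence
\[
\dep(d)\le\alpha\,\Ex V_1+\beta\,\Ex V_0\le\alpha\varphi_1(x)+\beta\varphi_0(x)=c(x)F^*(x)=F(r).
\]

Suppose that equality holds. Since $k\ge2$, we have $j<k$ or $j'<k$. The equality case of Lemma~\ref{lemm:prefix}, applied to the tree or its complement, gives $p_1=\dots=p_k=x$. Some run of the rule evaluates all children, and this run now has positive probability. So each child must cost exactly $F^*(x)$. By the induction hypothesis, $d=d_r$.
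\end{proof}

\section{Main theorem}

In Proposition~\ref{prop:fixed}, non-depth-first moves save a factor of order $\log n$ at each of the lowest $h-2$ levels. To show that no algorithm saves more, we measure how much an algorithm learns about each node, and bound how this quantity passes from children to parent. Our measure is similar to the Hellinger distance, which Ben-David and Blais \cite{BB20} use for composed functions. Claim 2 below adapts the entropy proof of Chang's inequality by Impagliazzo, Moore and Russell \cite{IMR14}.

Define
\[
\mu(u)=\min(u^2,|u|),\qquad
H(u)=\begin{cases}u^2&(|u|\le1),\\ 2|u|-1&(|u|>1).\end{cases}
\]
The function $H$ is even and convex, and $H(u)\le2|u|$. Put $R(u,\delta)=H(u+\delta)-H(u)-H'(u)\delta$. Since $H'$ is $2u$ truncated to $[-2,2]$, we have
\begin{equation} \label{eq:H1}
R(u,\delta)\le4\mu(\delta)\ \text{ for all }u,\qquad R(u,\delta)\ge\mu(\delta)/2\ \text{ if }|u|\le1/2 .
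\end{equation}
For $u\ge0$, direct inspection gives
\begin{equation} \label{eq:H2}
H(u-1)\le2(u+1),\qquad u+1\le10H(u-1)\ \text{ if }|u-1|>1/2 .
\end{equation}

Fix a balanced threshold tree with $n$ leaves, an IID with leaf probability in $(0,1)$, and an algorithm. Let $\mathcal F_t$ be the $\sigma$-field generated by the first $t$ answers, for $0\le t\le n$. It stays constant after the algorithm halts. For a node $v$ of probability $y_v$, put $\varepsilon_v=\min(y_v,1-y_v)$ and
\[
\info(v)=\Ex\,H\Bigl(\frac{\Pr[v=1\mid\mathcal F_n]-y_v}{\varepsilon_v}\Bigr).
\]

\begin{lemm} \label{lemm:info}
There is an absolute constant $K$ such that every node $v$ with children $v_1,\dots,v_k$ satisfies
\[
\info(v)\le\frac{K\ln(2/\varepsilon_v)}{k}\sum_{i=1}^k\info(v_i).
\]
\end{lemm}

\begin{proof}
Let $v$ be a $j$-out-of-$k$ gate. Let $z_i$ be the value of $v_i$, and let $x$ be the common probability of the $v_i$. By complementing, we may assume $x\le1/2$. Write $\varepsilon=\varepsilon_v$ and $X_i(t)=\Pr[z_i=1\mid\mathcal F_t]$.

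Let $\tau_i$ be the first time at which $|X_i(t)-x|>x/2$, with $\tau_i=\infty$ if there is none. Call child $i$ \emph{open} at time $t$ if $t<\tau_i$. We introduce an observer who sees all answers and is also told $z_i$ at time $\tau_i$. Let $\mathcal G_t\supseteq\mathcal F_t$ be what the observer knows at time $t$.

An atom of $\mathcal G_t$ fixes the values of certain leaves and of certain children. Hence $z_1,\dots,z_k$ are independent given $\mathcal G_t$. The martingale $Y_i(t)=\Pr[z_i=1\mid\mathcal G_t]$ equals $X_i(t)$ while child $i$ is open, and equals $z_i$ afterwards. It changes only when child $i$ is open and a leaf below $v_i$ is probed. We write $\Delta Y_i(t)=Y_i(t+1)-Y_i(t)$, and likewise for other processes.

\vspace{\baselineskip}

\textbf{Claim 1}~ For each $i$,
\[
\Pr[\tau_i\le n]\le4\,\info(v_i),\qquad \sum_{t<n}\Ex\,\mu\bigl(\Delta Y_i(t)/x\bigr)\le40\,\info(v_i).
\]

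Proof of Claim 1: By convexity and optional stopping,
\[
\Ex\,H\bigl(X_i(\min(\tau_i,n))/x-1\bigr)\le\info(v_i).
\]
On the event $\tau_i\le n$, the integrand is at least $1/4$. This gives the first inequality.

On the same event, \eqref{eq:H2} gives
\[
\Ex\bigl[H(z_i/x-1)\mid\mathcal F_{\tau_i}\bigr]\le2\bigl(X_i(\tau_i)/x+1\bigr)\le20H\bigl(X_i(\tau_i)/x-1\bigr).
\]
Off this event, $Y_i(n)=X_i(n)$. Therefore $\Ex H(Y_i(n)/x-1)\le20\,\info(v_i)$.

Since $Y_i$ is a martingale that starts at $x$,
\[
\Ex H(Y_i(n)/x-1)=\sum_{t<n}\Ex\,R\bigl(Y_i(t)/x-1,\ \Delta Y_i(t)/x\bigr).
\]
It moves only when $|Y_i(t)/x-1|\le1/2$. So \eqref{eq:H1} gives the second inequality.
\hfill Q.E.D.(Claim 1)

\vspace{\baselineskip}

Let $b$ be a value with $\Pr[v=b]=\varepsilon$, and put $U(t)=\Pr[v=b\mid\mathcal G_t]/\varepsilon$. Let $\sigma$ be the first time at which $|U(t)-1|>1/2$, or fewer than $k/2$ children are open, or $t=n$.

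By Jensen's inequality, $\info(v)\le\Ex H(U(n)-1)$. By \eqref{eq:H2},
\[
\Ex[H(U(n)-1)\mid\mathcal G_\sigma]\le2(U(\sigma)+1).
\]
The right side is at most $20H(U(\sigma)-1)$ if $|U(\sigma)-1|>1/2$, and at most 5 otherwise. By Claim 1 and Markov's inequality, the probability that fewer than $k/2$ children are open at time $n$ is at most $\frac8k\sum_i\info(v_i)$. Treating the three reasons for stopping in turn, we get
\[
\info(v)\le20\,\Ex H(U(\sigma)-1)+\frac{40}{k}\sum_i\info(v_i).
\]
Since $U$ is a martingale that starts at 1, \eqref{eq:H1} now gives
\begin{equation} \label{eq:stop}
\info(v)\le80\sum_{t<n}\Ex\bigl[\mu(\Delta U(t))\,1_{t<\sigma}\bigr]+\frac{40}{k}\sum_i\info(v_i).
\end{equation}

Fix an atom of $\mathcal G_t$ on which $t<\sigma$, and drop $t$ from the notation. Let $I_i$ be the conditional probability that exactly $j-1$ children other than $v_i$ have value 1. Put $a_i=I_i/\varepsilon$.

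\vspace{\baselineskip}

\textbf{Claim 2}~ Every open child $i$ satisfies $a_ix\le3$ and $x\,\mu(a_i)\le K_1\ln(2/\varepsilon)/k$, where $K_1$ is an absolute constant.

Proof of Claim 2: Put $G=\varepsilon U=\Pr[v=b\mid\mathcal G_t]$. Then $\varepsilon/2\le G\le3\varepsilon/2$. For an open child, $x/2\le Y_i\le3x/2$ and $1-Y_i\ge1/4\ge x/2$. Since $G\ge\min(Y_i,1-Y_i)I_i$, we get $a_ix\le3$.

Put $\pi_i=\Pr[z_i=1\mid v=b,\ \mathcal G_t]$. Then $|\pi_i-Y_i|=Y_i(1-Y_i)I_i/G$. For an open child, the number $\delta_i=|\pi_i-Y_i|/Y_i$ is therefore at least $a_i/6$.

Conditioning on $v=b$ produces a law whose relative entropy, with respect to the product law of $(z_1,\dots,z_k)$, is $\ln(1/G)$. Relative entropy with respect to a product law is at least the sum of the relative entropies of the marginals. Hence
\[
\sum_{i\ \mathrm{open}}\KL(\pi_i\,\|\,Y_i)\le\ln(1/G)\le\ln(2/\varepsilon).
\]
For Bernoulli laws,
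\[
\KL(\pi\,\|\,y)=\int_y^\pi\frac{\pi-u}{u(1-u)}\,du\ge\frac{(\pi-y)^2}{2\max(\pi,y)}.
\]
So each open child satisfies
\[
\KL(\pi_i\,\|\,Y_i)\ge\frac{Y_i\delta_i^2}{2(1+\delta_i)}\ge\frac{Y_i\,\mu(\delta_i)}{4}\ge\frac{x\,\mu(a_i)}{288}.
\]

It remains to compare two open children $i$ and $l$. Let $Q_1$ and $Q_2$ be the conditional probabilities that exactly $j-1$ and exactly $j-2$ of the other $k-2$ children have value 1. Then
\[
I_i=(1-Y_l)Q_1+Y_lQ_2,\qquad I_l=(1-Y_i)Q_1+Y_iQ_2 .
\]
Corresponding coefficients differ by a factor of at most 3, so $\mu(a_l)\ge\mu(a_i)/9$. At least $k/2$ children are open. Summing over them gives the claim with $K_1=2\cdot9\cdot288$.
\hfill Q.E.D.(Claim 2)

\vspace{\baselineskip}

If the next probe is not below an open child, then $\Delta U=0$. If it is below the open child $v_i$, then $|\Delta U|=a_ixw$, where $w=|\Delta Y_i|/x\le1/x$. In this case,
\[
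\mu(a_ixw)\le3x\,\mu(a_i)\,\mu(w).
\]
For $w\le1$, this holds because $a_ix\le3$ implies $(a_ix)^2\le3x\mu(a_i)$. For $w>1$, it holds because $xw\le1$ implies $\mu(a_ixw)\le xw\,\mu(a_i)$.

By Claim 2, whenever $t<\sigma$ we therefore have
\[
\mu(\Delta U(t))\le\frac{3K_1\ln(2/\varepsilon)}{k}\sum_i\mu\bigl(\Delta Y_i(t)/x\bigr).
\]
Substitute this in \eqref{eq:stop} and apply Claim 1. Since $\ln(2/\varepsilon)>1$, the lemma follows.
\end{proof}

\begin{theo}[Main Theorem] \label{theo:main}
(1) Let $T$ be a balanced threshold tree of height $h\ge2$ with $n$ leaves. With the constant $K$ of Lemma~\ref{lemm:info},
\[
E_{\IID}(T)\le E_{\ID}(T)\le D_{\ID}(T)=D_{\IID}(T)\le64\,\bigl(K\ln(4n)\bigr)^{h-2}E_{\IID}(T).
\]

(2) Fix $h\ge2$. Over balanced threshold trees of height $h$ with at most $n$ leaves, the maximum of $E_{\ID}(T)/E_{\IID}(T)$ is $\Theta((\log n)^{h-2})$ as $n\to\infty$. The same holds for $D_{\IID}(T)/E_{\IID}(T)$.
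\end{theo}

\begin{proof}
(1) In view of Theorem~\ref{theo:depth}, only the last inequality needs proof. Let the root be $j_1$-out-of-$k_1$, and let its children be $j_2$-out-of-$k_2$. By complementing, we may assume $j_1\ge k_1/2$.

We work with the IID $d_{1/2}$. Let $x$ be the probability of a node of depth 2, and let $B$ be the number of leaves of its subtree. Put $\Lambda=(K\ln(4n))^{h-2}$.

\vspace{\baselineskip}

\textbf{Claim 1}~ $D_{\IID}(T)\le2k_1j_2B/x$.

Proof of Claim 1: The function $F$ of Theorem~\ref{theo:depth} is concave and nonnegative, so $F(r)\le2F(1/2)$ for all $r$. A depth-first algorithm evaluates at most $k_1$ children of the root. Within each of them it finds at most $j_2$ children of value 1, so it evaluates at most $j_2/x$ nodes of depth 2 in expectation. Each of these costs at most $B$.
\hfill Q.E.D.(Claim 1)

\vspace{\baselineskip}

\textbf{Claim 2}~ Every algorithm $A$ satisfies $\cost(A,d_{1/2})\ge k_1j_2B/(32x\Lambda)$.

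Proof of Claim 2: A gate can take a value only if one of its children takes that value. Applying a union bound at each level from the root downward, we get $\varepsilon_v\ge1/(2n)$ for every node $v$.

For a leaf $\ell$, the bound $H(u)\le2|u|$ gives
\[
\info(\ell)\le\frac{4y_\ell(1-y_\ell)}{\varepsilon_\ell}\Pr[\ell\text{ is probed}]\le4\Pr[\ell\text{ is probed}].
\]
Apply Lemma~\ref{lemm:info} at each of the lowest $h-2$ levels of gates. Summing over the nodes $u$ of depth 2, we obtain
\begin{equation} \label{eq:upper}
\sum_u\info(u)\le\frac{4\Lambda}{B}\,\cost(A,d_{1/2}).
\end{equation}

Suppose that the answers force such a node $u$ to be 1. Then the integrand in $\info(u)$ is at least $1/(2x)$. Indeed, it is $H(1/x-1)\ge1/x-1$ if $x\le1/2$, and it is $H(1)=1$ if $x>1/2$.

With probability $1/2$ the root has value 1. In that case, setting all unprobed leaves to 0 still gives the root value 1. By monotonicity, at least $j_1j_2$ nodes of depth 2 are then forced to be 1. Hence
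\[
\sum_u\info(u)\ge\frac{j_1j_2}{4x}\ge\frac{k_1j_2}{8x}.
\]
Comparing this with \eqref{eq:upper} proves the claim.
\hfill Q.E.D.(Claim 2)

\vspace{\baselineskip}

The two claims give $D_{\IID}(T)\le64\Lambda\,\opt(d_{1/2})\le64\Lambda\,E_{\IID}(T)$.

(2) The upper bounds follow from (1). For $h=2$, both ratios are at least 1. For $h\ge3$, use Proposition~\ref{prop:fixed} with the largest $j$ such that $(j\cdot400^j)^h\le n$. Then $j=\Theta(\log n)$, so
\[
\frac{D_{\IID}}{E_{\IID}}\ge\frac{E_{\ID}}{E_{\IID}}=\Omega\bigl((\log n)^{h-2}\bigr). \qedhere
\]
\end{proof}

For unbounded height, Proposition~\ref{prop:poly} and Theorem~\ref{theo:osss} give the following.

\begin{coro}
Over all balanced threshold trees with at most $n$ leaves, the maximum of $E_{\ID}(T)/E_{\IID}(T)$ lies between $\Omega(n^c)$ and $n^{1/3}$, for an absolute constant $c>0$.
\end{coro}

\begin{proof}
The sizes of the trees in Proposition~\ref{prop:poly} form a geometric sequence. So for every large $n$, one of them has between $\Omega(n)$ and $n$ leaves. The upper bound is Theorem~\ref{theo:osss}.
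\end{proof}

Our value of $c$ is very small, and we do not know the best exponent. We also leave open whether $E_{\ID}=E_{\IID}$ holds exactly at height 2, where Theorem~\ref{theo:main} gives it only up to a factor of 64.

\end{document}
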